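# Changing Preferences in Argumentative Case-Based Reasoning Can Cost Exponentially Many Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-Based Abstract Argumentation for Case-Based Reasoning (AA-CBR-𝒫) lets a user rank features in tiers. We ask how many cases are needed to keep all of a model's predictions when this ranking is changed. We consider regular AA-CBR-𝒫 with coherent casebases over a fixed set of $n$ binary features, each tier being compared by inclusion. If the original ranking has a bounded number of tiers, then *every* change to it multiplies the number of cases by $2^{\Theta(n)}$ in the worst case. The same holds for almost all rankings. Moreover, ordinary AA-CBR can be both exponentially more and exponentially less succinct than any given ranking with two or more tiers. For original rankings without ties, we determine the worst-case cost of each change up to a constant in the exponent. All bounds are unconditional.

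## 1 Introduction

*Abstract Argumentation for Case-Based Reasoning* (AA-CBR) classifies a new case through a debate between past cases (Čyras, Satoh, and Toni 2016). AA-CBR-𝒫 (Gould et al. 2024) adds preferences. In its main instance, features are divided into tiers, and higher tiers decide the direction of attacks.

Gould et al. show that, for a fixed casebase, preferences can produce an argumentation framework that no single partial order produces. This leaves open whether other cases could do the work of the preferences. A user might hope to drop or revise a ranking, and then recover the old predictions with a few more precedents. Since the casebase is what a person inspects to understand the model, the number of precedents matters.

We study this number for coherent casebases over a fixed set of binary features, and obtain these results:

- For any two distinct rankings, a worst-case lower bound that is exponential in two simple parameters, the *width* and the *tail length* (Theorem 1).
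- As a consequence, every change has worst-case cost $2^{\Theta(n)}$ for rankings with boundedly many tiers, and for almost all rankings. Each ranking with two or more tiers is exponentially incomparable with ordinary AA-CBR (Corollary 1).
- For original rankings without ties, an upper bound that matches up to a constant in the exponent (Theorem 2).

Section 2 recalls the model and Section 3 gives an example. Sections 4 and 5 state the results, which Section 6 compares with earlier work. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Rankings

Let $F$ be a set of $n$ features. A *ranking* $\pi=\langle T_1,\dots,T_k\rangle$ is an ordered partition of $F$ into non-empty *tiers*. Feature $x$ *outranks* $y$, written $x\succ_\pi y$, if it lies in an earlier tier. Features in the same tier are *tied*, written $x\sim_\pi y$, and $\succeq_\pi$ allows either relation. Between sets, these symbols refer to all pairs of members. A ranking is *linear* if it has no ties and *flat* if it has one tier.

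A set $S$ *dominates* $S'$ if $S\cap T_i\supsetneq S'\cap T_i$ at the first tier where they differ. Equivalently, $S\ne S'$ and each feature of $S'\setminus S$ is outranked by some feature of $S\setminus S'$. Domination is a strict partial order extending $\supsetneq$.

### 2.2 AA-CBR-𝒫 over Tiers

A *case* is a subset of $F$ with an outcome, $+$ or $-$. We count the default case, whose set is $\emptyset$, as part of the casebase. All casebases are *coherent*: no set has both outcomes.

**Definition 1** (Adapted from Gould et al. 2024). Fix a casebase and a ranking. A case $\alpha$ *attacks* $\beta$ iff $\alpha$ is $\subseteq$-minimal among the cases that dominate $\beta$ and have the opposite outcome. A new case, or *input*, $X\subseteq F$ attacks the cases not contained in it. The remaining cases are *relevant*. The prediction for $X$ is the default outcome iff the default case is in the grounded extension (Dung 1995).

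This is regular AA-CBR-𝒫 with the $i$-th preorder given by inclusion on $T_i$ (see Appendix A.1). The flat ranking gives ordinary AA-CBR.

## 3 Motivations

**Example 1.** A clinic decides whether to refer a patient ($+$), with default $-$. There are $m\ge2$ risk factors, $U=\{u_1,\dots,u_m\}$. Factor $u_i$ has two treatments, $a_i$ and $b_i$. Feature $x$ records that the patient is being monitored, and it outranks all the others, which are tied. The past cases are $(U,+)$ and, for each $i$,
$$(\{x,u_i\},+),\qquad(\{x,u_i,a_i\},-),\qquad(\{x,u_i,b_i\},-).$$
A patient with all the risk factors is referred unless they are monitored and every factor is treated.

Now drop the preference and try to keep the predictions. Since $U$ is a minimal input with outcome $+$, it must remain a case, and it attacks the default. Only supersets of $U$ can now attack it. Such an attacker has outcome $-$, so it must list a treatment for every factor. Each of the $2^m$ treatment plans therefore needs its own case. For $m=20$, a casebase of 62 cases is replaced by one of more than a million.

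This example removes a preference on which the casebase visibly relies. One might expect to do better when adding a preference, or when exchanging two minor features. The next section shows that, for most rankings, these changes are exponentially costly too.

## 4 The Cost of Changing Preferences

A casebase *represents* $f:2^F\to\{+,-\}$ under $\pi$ if it predicts $f(X)$ for every input $X$. Listing all $2^n$ inputs represents any $f$ under any ranking. Thus all rankings express the same classifiers, and only the number of cases varies.

**Definition 2** (Cost). Let $\mathrm{size}_\pi(f)$ be the least size of a casebase representing $f$ under $\pi$. The *cost* of changing $\pi$ to $\sigma$ is
$$\mathrm{cost}(\pi,\sigma)=\max_f\frac{\mathrm{size}_\sigma(f)}{\mathrm{size}_\pi(f)}\le 2^n.$$

The new casebase may be chosen freely and need not contain the old one.

**Definition 3** (Width and Tail Length). The *width* $w(\pi)$ is the size of a largest tier. The *head* of $(\pi,\sigma)$ is the longest initial run $T_1,\dots,T_\ell$ of singleton tiers of $\pi$ with $T_1\succ_\sigma\dots\succ_\sigma T_\ell$. It may be empty. The *tail length* is $h(\pi,\sigma)=k-\ell$.

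Informally, the tail begins where $\pi$ first has a tie or $\sigma$ first contradicts it.

**Theorem 1.** *Let $\pi\ne\sigma$ be rankings of $F$ and let $m\ge2$. Suppose that*
$$w(\pi)\ge3m+4\qquad\text{or}\qquad h(\pi,\sigma)\ge102m+23.$$
*Then some classifier $f$ has $\mathrm{size}_\pi(f)\le9m$ and $\mathrm{size}_\sigma(f)\ge2^m$. Hence $\mathrm{cost}(\pi,\sigma)\ge2^{\Omega(w+h)}$ as $w+h$ grows.*

The width condition does not mention $\sigma$. One large tier makes every change costly, including changes that leave that tier untouched.

**Example 2.** Let $\pi=\langle T,\{x\},\{y\}\rangle$ and $\sigma=\langle T,\{y\},\{x\}\rangle$. These rankings compare two cases differently only if the cases agree on all $n-2$ features of $T$. Nevertheless, some casebase of size $O(n)$ under $\pi$ needs at least $2^{\lfloor(n-6)/3\rfloor}$ cases under $\sigma$.

**Corollary 1.** *We have $\mathrm{cost}(\pi,\sigma)=2^{\Theta(n)}$ in each of the following situations.*

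1. *$\pi$ has a bounded number of tiers, and $\sigma\neq\pi$ is arbitrary.*
2. *Exactly one of $\pi$ and $\sigma$ is flat.*
3. *$\pi$ lies outside an exceptional set containing a vanishing fraction of all rankings, and $\sigma\ne\pi$ is arbitrary.*

By item 2, every non-trivial ranking saves exponentially many cases over ordinary AA-CBR for some classifiers, and needs exponentially more for others.

## 5 Rankings Without Ties

Linear rankings do admit cheap changes, and the tail length identifies them.

**Theorem 2.** *If $\pi$ is linear, then $\mathrm{cost}(\pi,\sigma)\le2^{h(\pi,\sigma)}$ for every ranking $\sigma$. With Theorem 1, the cost is therefore $2^{\Theta(h)}$ as $h$ grows, and it is polynomial in $n$ exactly when $h=O(\log n)$.*

**Example 3.** Move the last feature of a linear ranking to the front. Then $h=1$, so the casebase need at most double. Moving the first feature to the back has $h=n-1$ and costs $2^{\Theta(n)}$. A cheap change can thus have an exponentially costly inverse.

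A single tie is enough to invalidate the upper bound.

**Proposition 1.** *If $\sigma$ separates two features tied in $\pi$, then Theorem 1 holds with $h(\pi,\sigma)$ replaced by the number of tiers of $\pi$.*

For instance, suppose that the only tie in $\pi$ is between its last two features, and that $\sigma$ merely breaks this tie. Then $w=2$ and $h=1$, yet the cost is $2^{\Theta(n)}$.

## 6 Related Work and Discussion

The closest result is Theorem 1 of Gould et al. (2024), which separates the frameworks obtained from one casebase with and without preferences. It allows any partial order on the AA-CBR side, but gives no size bound. We restrict the orders to tiered inclusion and allow any coherent replacement casebase. We know of no earlier succinctness separation between preference orderings in AA-CBR-𝒫.

Paulino-Passos and Toni (2021) select *concise* subsets of a casebase to obtain cautious monotonicity, and Paulino-Passos and Toni (2023) compare the sizes of AA-CBR models and decision trees experimentally. Our lower bounds apply to any method of selecting a coherent casebase. Satoh (1998) studies the representation of Boolean functions by casebases under a different classification rule, based on inclusion between sets of differing attributes.

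Our notion of succinctness comes from knowledge compilation (Darwiche and Marquis 2002), which Coste-Marquis et al. (2004) apply to preference languages. Ordered binary decision diagrams offer a contrast. Their size can depend exponentially on the variable order, but moving one variable has only a polynomial effect (Bollig, Löbbing, and Wegener 1996). In Example 2, an adjacent swap has an exponential effect.

The proofs use several known ingredients. Predictions are read as disputes, as in Čyras et al. (2019). Under a linear ranking, a casebase is a decision list (Rivest 1987). Our hard classifiers are built around a conjunction of $m$ disjoint two-literal clauses, which has $2^m$ minimal models, and the ODD-MAX-BIT function (Beigel 1994). The work lies in making an arbitrary disagreement between rankings force exponentially many cases.

## 7 Conclusion

For most rankings, no other ranking can reproduce all their classifiers without an exponential increase in cases. We determined the worst-case cost, up to a constant in the exponent, for original rankings that have boundedly many tiers, for those that are linear, and for almost all rankings.

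The classification is not complete. In particular, we do not know the cost when $\pi$ has ties, $\sigma$ preserves them, and both $w$ and $h$ are small. Our results also leave open what happens if predictions need only be preserved approximately, or if incoherent casebases or auxiliary features are allowed.

## A Theorem Proofs

### A.1 Debates

We first check Definition 1 against Definitions 5 and 6 of Gould et al. Their potential attack on order $i$ is domination, decided at tier $i$, by a case of opposite outcome. Suppose that $\alpha$ potentially attacks $\beta$ on order $i$, and that $\gamma\subsetneq\alpha$ does so on order $l$. Then $l\ge i$. The possibilities $l=i$ and $l>i$ are exactly their two concision conditions.

The attack graph is acyclic, so the grounded prediction is the winner of the following *debate*. Pro owns the positive cases and Con the negative ones. Starting from the default, the players alternately play a relevant attacker of the current position, called a *reply*. A player who cannot move loses. Replies to the default are *openings*. Note that any opposing case dominating a position contains a reply to it.

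We call a set $S$ positive or negative according to $f(S)$. "Maximal" and "greatest" refer to domination, and "minimal" to inclusion. A set $I\subseteq X$ is *initial* in $X$ if no feature of $X\setminus I$ outranks a feature of $I$.

**Lemma 1.** *Let a casebase represent $f$ under some ranking.*

*(a) The winner from a position $\beta$ owns a maximal relevant case that equals or dominates $\beta$. In particular, every case $S$ has outcome $f(S)$.*

*(b) If $f(\emptyset)=-$, the openings are exactly the minimal positive sets.*

*(c) Suppose that, on input $S$, the loser can force play to reach one of their own cases $\beta$. If no proper subset of $S$ with value $f(S)$ dominates $\beta$, then $S$ is a case and a reply to $\beta$.*

*(d) If $S,S'\subseteq X$ and $S$ dominates $S'$, then $S$ contains every subset of $S'$ that is initial in $X$.*

Part (a) is a version of the preferred-case theorem of Gould et al.

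*Proof.* (a) No relevant opposing case dominates the last position of a play. So the winner owns every maximal relevant case that equals or dominates that position. A case $S$ is the greatest case relevant to input $S$, which gives the second claim.

(b) On a minimal positive input Pro must have a move. By (a), it is the input itself. Every positive case contains such a set.

(c) The winner must have a reply to $\beta$, and $S$ is the only candidate.

(d) A missing feature of the initial set would have to be outranked by a feature of $S\setminus S'$, which lies outside that set. ∎

We use (a) and (d) freely. In each lower bound, we give a casebase $D$ with an unlisted negative default and at most $9m$ cases. It defines $f$ under $\pi$, and $E$ is an arbitrary casebase representing $f$ under $\sigma$. We consider only inputs made of the features in the construction, so cases containing other features are irrelevant. Juxtaposition denotes union, and superscripts give outcomes.

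### A.2 Proof of Theorem 1: Large Width

Let $T$ be a tier of $\pi$ with $|T|\ge3m+4$. The constructions use two features $x,y$, and further distinct features from $T$: these are $p,q,v$ as needed, $U=\{u_1,\dots,u_m\}$ and $A=\{a_i,b_i:i\le m\}$. Let $B$ be the set of further features used.

A set is *full* if it meets every pair $\{a_i,b_i\}$. The *test* $Q(S)$ consists of the cases
$$(Su_i)^+,\quad(Su_ia_i)^-,\quad(Su_ib_i)^-\qquad(i\le m).$$
Its negative cases will always be unattacked in $D$. Thus, if the input contains $SU$ and Pro enters the test with no other replies available to Con, Con wins against every entry exactly when the input is full.

A *target* is an input consisting of all used features outside $A$ and one feature from each pair. We show that every target contains a full case of $E$. Different targets give different cases, so $|E|\ge2^m$.

Seven cases cover all $\sigma\neq\pi$.

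- Suppose that $\sigma$ splits $T$. If at least two features of $T$ outrank a $\sigma$-last one, use Case 1. Otherwise one feature $x$ outranks the rest, which are tied, and Case 2 applies with $y\in T$.
- Suppose that $T$ stays tied, but some feature changes its relation to $T$. Use Case 3 or 4.
- Otherwise the rankings disagree on a pair lying above $T$ in both (Case 2 or 5), or below $T$ in both (Case 6 or 7).

In Cases 2–7, $B$ is tied in both rankings.

**Case 1.** Choose $p\succeq_\sigma U\succeq_\sigma A\succeq_\sigma y$ in $T$, with $u_1\succ_\sigma y$. Take
$$p^+,\quad(pu_i)^-\ (i\le m),\quad(pU)^+,\quad(py)^-,\quad Q(py).$$
Under $\pi$, the only opening is $p$, and its replies are $py$ and the $pu_i$. Every negative set containing $p$ therefore contains one of these. Sets strictly between $p$ and $pU$ are negative. Since $pU$ is an unattacked reply to each $pu_i$, a superset of $pU$ is negative iff it contains $y$ and is full.

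Under $\sigma$, the set $p$ is initial. By Lemma 1(b,c), $py$ and the $pu_i$ are cases, so they are the only replies to $p$. Lemma 1(c), applied to input $pU$ and position $pu_1$, shows that $pU$ is a case. It dominates every $pu_i$, and it dominates $py$ because $u_1\succ_\sigma y$. Its only positive proper subset is $p$, so it is a reply to all of them. On a target, Pro can thus force the initial set $pU$. Con's answer contains $pU$ and is therefore full.

**Case 2:** $x\sim_\pi y\succeq_\pi B$ and $x\succ_\sigma y\succeq_\sigma B$. Take
$$x^+,\quad(xp)^-,\quad Q(xpv),\quad(yU)^+,\quad(yUv)^-.$$
Under $\pi$, cases containing $x$ are incomparable with those containing $y$. A set is therefore positive iff it contains $x$ but not $p$, or $yU$ but not $v$, or some $xpvu_i$ but neither $a_i$ nor $b_i$. So targets are negative, $e=xypU$ is positive, and negative supersets of $e$ are full.

Under $\sigma$, the openings are $x$ and $yU$. By Lemma 1(c), $xp$ is a case. It is the only reply to $x$, and it is also a reply to $yU$. Hence Pro has a reply $\beta$ to $xp$ that wins on input $e$, and $x\in\beta$.

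If $yU\subseteq\beta$, then every negative set dominating $\beta$ contains $xyU$, and hence $e$. Otherwise $p\notin\beta$, as $\beta$ is positive. To dominate $xp$, it must then contain $y$, so it is initial. The set $\beta p$ is negative. By Lemma 1(c) it is a case, and it is the only reply to $\beta$. Pro's winning answer to it on input $e$ can only be $e$. Either way, on a target Pro can force Con to play a superset of $e$, which is full.

**Case 3:** $x\succ_\pi B$ and $B\succeq_\sigma x$. Take $U^+$ and $Q(x)$, as in Example 1. A superset of $U$ is negative iff it contains $x$ and is full. Under $\sigma$, the opening $U$ is initial, so Con's answer on a target is full.

**Case 4:** $B\succ_\pi x$ and $x\succeq_\sigma B$. Take
$$x^+,\quad p^-,\quad(xpU)^+,\quad v^-,\quad(xv)^+,\quad(pv)^-,\quad Q(xpv).$$
Under $\pi$, the only opening is $x$, with replies $p$ and $v$. The case $xpU$ is an unattacked reply to $p$. After $v$, play can only continue with $xv$, then $pv$, then the test. So negative sets containing $x$ contain $p$, and sets $S$ with $xp\subseteq S\subsetneq xpU$ are negative. A superset of $xpU$ is negative iff it contains $v$ and is full.

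Under $\sigma$, every set containing $x$ is initial. By Lemma 1(c), $xp$ is the only reply to $x$, and $xpU$ is a reply to $xp$. On a target, Con's answer to $xpU$ is full.

**Case 5:** $x\succ_\pi y\succ_\pi B$ and $y\succeq_\sigma x\succ_\sigma B$. Take
$$y^+,\quad x^-,\quad(xU)^+,\quad Q(xyv).$$
Under $\pi$, the only reply to the opening $y$ is $x$, after which Pro may enter the test. So negative sets containing $y$ contain $x$. For $S\subseteq U$, the set $xyS$ is positive iff $S=U$. A superset of $xyU$ is positive if it lacks $v$, since $xU$ is then greatest. It is also positive if it contains $v$ and is not full. On a target, all maximal relevant cases are negative.

Under $\sigma$, the openings are $y$ and $xU$. By Lemma 1(c), $xy$ is a case. It is the only reply to $y$, and it is also a reply to $xU$. Lemma 1(c) then makes $xyU$ a reply to $xy$. This set is initial, so Con's answer to it on a target is full.

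**Case 6:** $B\succ_\pi x\sim_\pi y$ and $B\succ_\sigma x\succ_\sigma y$. Take
$$U^+,\quad(Upqy)^-,\quad p^+,\quad(pq)^-,\quad(Upqx)^+,\quad(pv)^-,\quad Q(pv).$$
Under $\pi$, the openings are $U$ and $p$. The only reply to $U$ is the unattacked case $Upqy$, so negative supersets of $U$ contain $Upqy$. The replies to $p$ are $pq$, which is answered by the unattacked $Upqx$, and $pv$, which leads to the test. So a superset of $Upqxy$ is negative iff it contains $v$ and is full.

Under $\sigma$, let Pro open with $U$ on a target. By Lemma 1(a), some maximal relevant case $d$ is negative and dominates $U$. It contains $U$, and hence $Upqy$. Since $B\succ_\sigma x\succ_\sigma y$, every subset of $dxy$ is comparable with $d$. Thus $d$ is the greatest case relevant to $dxy$. So $dxy$ is negative, and $d$ is full.

**Case 7:** $B\succ_\pi x\succ_\pi y$ and $B\succ_\sigma y\succeq_\sigma x$. Take
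$$U^+,\quad(Upy)^-,\quad(Upx)^+,\quad(Upvy)^-,\quad(Uqx)^-,\quad(Upqx)^+,\quad Q(qy).$$
Under $\pi$, the openings are $U$ and the $qyu_i$. We need three facts.

1. *Targets are negative.* Con answers $qyu_i$ within the test, and answers $U$ with $Upy$. Pro's only reply is then $Upx$, which blocks $Upqx$. Con wins with $Upvy$.
2. *Negative supersets of $U$ contain $Upy$ or $Uqx$.* These are the replies to $U$.
3. *Negative supersets of $Upq$ are full.* If such an input lacks $y$, Pro opens with $U$. If it contains $y$ but misses pair $i$, Pro opens with $qyu_i$. In both situations Con's only possible reply is $Uqx$, which loses to $Upqx$.

Under $\sigma$, fact 2 and Lemma 1(c) show that the replies to $U$ are exactly $Upy$ and $Uqx$. On the positive input $Upqx$, the only relevant opening is $U$. So some positive case $e\subseteq Upqx$ dominates $Uqx$.

Since $y\succeq_\sigma x$, a subset of $Upqx$ dominates $Upy$ iff it contains $Upq$. The same holds for dominating $Uqx$. Thus $e$ dominates both, and Pro has a reply to each that contains $Upq$. On a target, Con's answer contains $Upq$ and is full by fact 3. ∎

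### A.3 Two Counting Lemmas

**Lemma 2.** *Suppose that there are $m$ disjoint triples $\{a_i,p_i,q_i\}$, each tied in $\sigma$, with $p_i,q_i\succ_\pi a_i$. Then some $f$ has $\mathrm{size}_\pi(f)\le4m+1$ and $\mathrm{size}_\sigma(f)\ge2^m$.*

*Proof.* Number the triples from highest to lowest in $\sigma$, and put $G_i=\{p_j,q_j:j<i\}$. Take
$$(G_ia_i)^+,\quad(G_ip_i)^+,\quad(G_ip_ia_i)^-,\quad(G_ip_iq_i)^-\qquad(i\le m).$$
These form an increasing chain under $\pi$. If $i$ is largest with $G_i\subseteq S$, then $S$ is positive iff $i\le m$ and $S$ contains exactly one of $a_i,p_i$.

Fix $J\subseteq\{1,\dots,m\}$ and put $Y_i=G_i\cup\{a_j:j\in J,\ j<i\}$. An *$i$-input* consists of $Y_i$ and any features from triples $i,\dots,m$. We find negative cases $\beta_i\subseteq Y_i$ of $E$, containing every $a_j$ in $Y_i$, such that on each $i$-input $X$:

1. every positive subset of $X$ dominating $\beta_i$ contains $Y_i$;
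2. the debate from $\beta_i$ has outcome $f(X)$.

Start with $\beta_1=\emptyset$. Given $\beta_i$, write $Y=Y_i$. Every positive superset of $Y$ contains $Ya_i$ or $Yp_i$. These two sets are positive $i$-inputs, so by properties 1 and 2 they are cases. They are Pro's only possible replies to $\beta_i$ on $i$-inputs, and each is initial in any $i$-input containing it.

If $i\notin J$, put $\beta_{i+1}=Yp_iq_i$. On an $(i+1)$-input Pro must play $Yp_i$, and any answer contains $q_i$. The input $\beta_{i+1}$ shows that this set is a case, so it is Con's only reply. This gives property 2. Property 1 holds because $\beta_{i+1}$ is initial.

If $i\in J$, put $\beta_{i+1}=Ya_ip_i$. On this input Con must answer $Ya_i$, so $\beta_{i+1}$ is a case. On $(i+1)$-inputs, it is the only reply to $Ya_i$ and is also a reply to $Yp_i$. Either player can therefore force it from $\beta_i$, which gives property 2. It is initial, and its positive supersets contain $q_i$, which gives property 1.

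The case $\beta_{m+1}$ determines $J$, so $|E|\ge2^m$. ∎

Now fix a linear ranking $\tau$ obtained by breaking the ties of $\sigma$. Let $\mathrm{top}(X)$ be the $\tau$-greatest case of $E$ contained in $X$. This case is $\sigma$-maximal. For $Z\subseteq A=\{a_1,\dots,a_{2m}\}$, let $\mathrm{par}(Z)$ be $-$ if the largest index in $Z$ is odd, and $+$ otherwise, including when $Z=\emptyset$.

**Lemma 3.** *Let $V\subseteq W$, with $V\succ_\tau a_1\succ_\tau\dots\succ_\tau a_{2m}\succ_\tau W\setminus V$. Suppose that $V\subseteq\mathrm{top}(W)$ and that $\mathrm{top}(WZ)$ has outcome $\mathrm{par}(Z)$ for all $Z\subseteq A$. Then $|E|\ge2^m$.*

*Proof.* Consider sets $Z$ whose indices, in increasing order, alternate in parity starting with odd. We show by induction that $VZ\subseteq\mathrm{top}(WZ)$. Append the next feature $a_j$. The case $\mathrm{top}(WZa_j)$ has a different outcome from $\mathrm{top}(WZ)$, so it contains $a_j$ and $\tau$-dominates $\mathrm{top}(WZ)$. It also contains $VZ$, which is initial in $WZa_j$.

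Each of the $2^m$ unions of pairs $\{a_{2i-1},a_{2i}\}$ thus gives a different case. ∎

Call top *correct* on $X$ if $\mathrm{top}(X)$ has outcome $f(X)$. This holds whenever all $\sigma$-maximal relevant cases agree, and in particular when $\sigma$ is linear on $X$. We will use the following observation.

> (∗) If top is correct on $W$ and on $W\setminus\{z\}$, and $f$ differs on these inputs, then $z\in\mathrm{top}(W)$.

### A.4 Proof of Theorem 1: Long Tail, and of Proposition 1

We first find features $x,y$ and a set $P$ of at least $51m+10$ features from distinct tiers of $\pi$, in one of three situations.

- **(I)** $x\succ_\pi y\succ_\pi P$ and $y\succeq_\sigma x$.
- **(II)** $x\sim_\pi y$ and $x\succ_\sigma y$, with $P$ entirely above or entirely below $x$ in $\pi$.
- **(III)** $x\succ_\pi y$ and $y\succeq_\sigma x$. The rankings agree on $P$, and there are distinct $s,t$ with $s\sim t\succ P\succ x$ in both.

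If $\sigma$ breaks a tie of $\pi$, at least $(k-1)/2$ tiers lie on one side of that tie. This gives (II), and needs only $k\ge102m+23$, as Proposition 1 requires.

Otherwise, let $i$ be least with $T_{i+1}\succeq_\sigma T_i$, and pick $x\in T_i$ and $y\in T_{i+1}$. The rankings agree on $T_1,\dots,T_i$, and the head has length $\ell\le i$. If $\ell<i$, then $T_{\ell+1}$ contains a tie. The numbers $k-i-1$ and $i-\ell-2$ sum to $h-3$, so one is at least $51m+10$. The first counts the tiers after $T_{i+1}$ and gives (I). The second, when positive, counts those strictly between $T_{\ell+1}$ and $T_i$ and gives (III).

**Thinning $P$.** If $P$ contains $m$ disjoint $\sigma$-tied triples, Lemma 2 finishes the proof. Otherwise, remove a maximal disjoint family of such triples, so that each $\sigma$-tier has at most two remaining features. Keep one per tier, and discard any tied with $x$ or $y$. At least $24m+3$ remain. Shrink $P$ to $8m+1$ of these that lie on the same side of $x$, and on the same side of $y$, in $\sigma$.

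Let $r$ be the $\sigma$-last feature of $P$. Split the other $8m$ into halves according to $\pi$, and also according to $\sigma$. Intersecting the halves gives sets $U,A$ of size $2m$ with $U\succ_\pi A$ and either $U\succ_\sigma A$ or $A\succ_\sigma U$.

Number $A$ from highest to lowest in $\sigma$, and put $U_j=\{u_1,\dots,u_j\}$. Let $L(S)$ consist of the cases $SU_ja_j$, with outcomes $\mathrm{par}(\{a_j\})$, for $j\le2m$. Under $\pi$ these form an increasing chain. When applying Lemma 3, $V$ is the part of $W$ that outranks $A$ in $\sigma$.

**(I), with $P\succ_\sigma x$.** Take $U^+$ and $L(x)$, and let $W=xU$. Then $f(WZ)=\mathrm{par}(Z)$. The ranking $\sigma$ is linear on the features used. Removing any feature of $U$ makes $W$ negative, so (∗) gives $V\subseteq U\subseteq\mathrm{top}(W)$. Lemma 3 applies.

**(I), with $x\succ_\sigma P$.** Take the chain $y^+$, $x^-$, $(xU)^+$, $L(xy)$, and let $W=xyU$. Again $f(WZ)=\mathrm{par}(Z)$. Under $\sigma$, Con must answer $y$ on input $xy$, so $xy$ is a case. All other features are ranked linearly below $x$ and $y$. On supersets of $xy$, therefore, top is correct and contains $xy$. Removing any feature of $U$ makes $W$ negative, so $\mathrm{top}(W)=W$. Lemma 3 applies.

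**(II), with $x\succ_\pi P$.** Take
$$x^+,\quad(xr)^-,\quad L(xr),\quad(yU)^+,\quad(yUa_j)^-\ (j\le2m),$$
and let $W=xyrU$. Under $\pi$ these form two mutually incomparable chains, each beginning with an opening. An input is positive iff the greatest relevant case of some chain is positive. Hence $f(WZ)=\mathrm{par}(Z)$, and removing any feature of $yU$ makes $W$ negative.

Here $\sigma$ is linear on the features used, so (∗) gives $yU\subseteq\mathrm{top}(W)$. If $x\in V$, then $x$ outranks all other used features in $\sigma$. It is a case by Lemma 1(b), so $x\in\mathrm{top}(W)$. Since $r\notin V$, Lemma 3 applies.

**(II), with $P\succ_\pi x$.** Divide $A$ into $m$ pairs. For $i\le m$, let *block $i$* consist of
$$(U_ix)^+,\quad(U_iy)^-,\quad(U_ixy)^+,\qquad(U_iax)^+,\quad(U_iay)^-\quad(a\text{ in pair }i).$$
Under $\pi$, each block dominates all earlier blocks. Consider an input $UxyZ$, where $Z$ has at most one feature from each pair, and the debate using only blocks $1,\dots,i$.

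If $Z$ misses pair $i$, then $U_ixy$ is greatest and Pro wins. Suppose instead that $Z$ contains $a$ from pair $i$. By minimality, a move into block $i$ must be $U_ix$ or $U_iy$. These lose to $U_iay$ and $U_iax$, respectively, which have no relevant attackers. Entering the block therefore loses, and deleting it does not change the winner. By induction, $UxyZ$ is negative iff $Z$ meets every pair.

For each of these $2^m$ sets $Z$, let $d=\mathrm{top}(UxyZ)$. As $\sigma$ is linear on the features used, $d$ is negative. It is also the greatest case relevant to $Uxy\cup d$. That input is therefore negative, so $Z\subseteq d$. This gives $2^m$ distinct cases.

**(III).** Now $U\succ A\succ r\succ x$ in both rankings. Take the three chains
$$\begin{aligned}
&y^+,\ \ x^-,\ \ (xy)^+;\\
&t^+,\ \ (txy)^-,\ \ (tr)^-,\ \ L(tr);\\
&(sy)^+,\ \ (sr)^-,\ \ (srU)^+,\ \ (srUa_j)^-\ (j\le2m).
\end{aligned}$$
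Under $\pi$, the last two are mutually incomparable and dominate the first. The openings are $y$, $t$ and $srU$.

Consider an input containing $st$. If it lacks $r$, it is positive. Indeed, Pro wins with $t$ unless both $x$ and $y$ are present. If they are, Pro opens with $y$, Con must play $x$, and Pro wins with $sy$. If the input contains $r$, it is positive iff the second or third chain has a positive greatest relevant case. In particular, *on supersets of $st$, the value of $f$ does not depend on $x$ or $y$.*

The negative subsets of $txy$ are $\emptyset$, $x$ and $txy$. Under $\sigma$, the set $x$ dominates neither $y$ nor $t$. By Lemma 1(c), $txy$ is a reply to both of these openings. Since $stxy$ is positive, $E$ has a case $\beta\subseteq stxy$ dominating $txy$. This case contains $s$. It also contains $t$, which $s$ does not outrank.

Let $W=\beta rU$, and let $I\supseteq st$ be the part of $\beta$ that outranks $P$ in $\sigma$. Suppose that $\beta\subseteq X\subseteq WA$. All $\sigma$-maximal cases relevant to $X$ contain $I$. The only possible tie in $X\setminus I$ is between $x$ and $y$, which then come last. So these maximal cases agree outside $\{x,y\}$. As they contain $st$, they have the same outcome, and top is correct on $X$.

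Finally, $f(WZ)=\mathrm{par}(Z)$, and removing any feature of $U$ makes $W$ negative. By (∗), $V=IU\subseteq\mathrm{top}(W)$, and Lemma 3 applies. ∎

### A.5 Proof of Corollary 1

The upper bound is $2^n$ throughout.

For item 1, a ranking with $k$ tiers has width at least $n/k$.

For item 2, the case where $\pi$ is flat follows from item 1. Suppose that $\sigma$ is flat. If $w(\pi)\ge n/4$, apply Theorem 1. Otherwise, list the features in the order of $\pi$. The first $\lfloor n/2\rfloor$ outrank the last $\lfloor n/4\rfloor$, so Lemma 2 applies with $m=\lfloor n/4\rfloor$.

For item 3, the number of rankings satisfies $R_n\sim n!/(2(\ln2)^{n+1})$ (Flajolet and Sedgewick 2009). At most $(n/3)^n=o(n!)$ rankings have at most $n/3$ tiers. The fraction beginning with $j=\lfloor n/6\rfloor$ singleton tiers is
$$\frac{n!}{(n-j)!}\cdot\frac{R_{n-j}}{R_n}\sim(\ln2)^j\longrightarrow0.$$
Every other $\pi$ has $h(\pi,\sigma)\ge n/6$ for all $\sigma$, and Theorem 1 applies. ∎

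### A.6 Proof of Theorem 2

Let $D$ represent $f$ under the linear ranking $\pi$, and let $R$ be the set of the $h$ features outside the head. Let $E$ consist of the sets $\beta S$, for $\beta\in D$ and $S\subseteq R$, each labelled by $f$. Then $|E|\le2^h|D|$.

Given an input $X$, let $\beta$ be the $\pi$-greatest relevant case of $D$, and put $\gamma=\beta\cup(X\cap R)$. Since $\beta\subseteq\gamma\subseteq X$, we have $f(\gamma)=f(X)$. It suffices to show that $\gamma$ is the $\sigma$-greatest relevant case of $E$.

Let $\gamma'=\beta'S$ be another relevant case, and let $z\in\gamma'\setminus\gamma$. Then $z$ lies in the head and in $\beta'\setminus\beta$. Since $\beta$ dominates $\beta'$ under $\pi$, some $z'\in\beta\setminus\beta'$ satisfies $z'\succ_\pi z$. This feature also lies in the head. Therefore $z'\succ_\sigma z$ and $z'\in\gamma\setminus\gamma'$. So $\gamma$ dominates $\gamma'$ under $\sigma$. ∎
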